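\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}[1]{\mathbb{H}_{#1}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\tturn}{t_{\mathrm{turn}}}
\newcommand{\tflat}{t_{\mathrm{flat}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{massumption}{Main Assumption}

\title{Shortest paths, distances and cut times in left--invariant sub--Finsler problems on Heisenberg groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lokutsievskiy found the extremals of left--invariant sub--Finsler problems on $\Hb{2n+1}$ whose set of unit velocities admits generalized spherical coordinates. For this whole class, we determine which extremals are shortest paths and obtain a formula for the distance. No smoothness, strict convexity or symmetry is required. The optimality condition takes a closed form for 2--convex structures, and we show that this restriction is sharp. For $L_p$ norms, we find the exact cut time when $p>2$, and its order, uniformly in $n$, when $1<p<2$. We also compute the distance for all unitarily invariant norms on complex matrices, which in general lie outside the original class.
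\end{abstract}

\section*{Introduction}

Shortest paths on the Heisenberg group $\Hb{3}$ solve Dido's problem in a normed plane. Those with closed projection were described by Busemann~\cite{Bus} (1947), and the others by Berestovskii~\cite{Ber} (1994). The three--dimensional case is now well understood: see~\cite{DM} for polygonal norms, \cite{BT} for $L_p$ norms, and~\cite{CT} for a uniform treatment by convex trigonometry. In higher dimensions, the distance and the cut time are known for sub--Riemannian structures~\cite{BGG,ABB}. For a wide class of sub--Riemannian groups of step two, Li~\cite{Li} expressed the squared distance as the supremum of an explicit function.

Much less is known about sub--Finsler structures on $\Hb{2n+1}$ with $n\ge2$. Balogh and Calogero~\cite{BC} showed that infinite geodesics of strictly convex norms are lines. Lokutsievskiy~\cite{Lok} integrated the Pontryagin maximum principle (PMP) for all norms obtained by combining $n$ planar norms through a monotone convex function $\mu$. His method was later applied to Finsler problems on $\Hb{3}$ in~\cite{LLP}. However, PMP is only a necessary condition, and~\cite{Lok} does not decide which extremals are optimal. For non--Euclidean norms, we know of answers only in special cases. The ball of the $L_1$ norm was studied by Stoll~\cite{Stoll} and Breuillard~\cite[Sec.~9.2]{Bre}. The distance to the center amounts to the Ekeland--Hofer--Zehnder capacity of the polar body, which was computed for $p$--products by Haim-Kislev and Ostrover~\cite{HKO}.

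In this paper, we strengthen the main theorem of~\cite{Lok} to a description of all shortest paths and a formula for the distance, under the same hypothesis. One might expect an extremal to be optimal until one of its planar projections completes a turn. This rule can fail in two ways. For $L_p$ norms with $2<p<\infty$, a curved extremal that leaves one of the planes unused is not optimal on any interval.\footnote{Other examples of extremals that are not locally minimizing are given in~\cite{FPR}.} For $1<p<2$ and large $n$, an extremal that uses all planes can lose optimality after an arbitrarily small part of a turn. The second effect is governed by 2--convexity of $\mu$. With 2--convexity, our criterion is a closed formula. Without it, the criterion is still exact, but it involves a finite--dimensional maximization that is NP--hard in general. In that case we also give a sharp explicit lower bound for the cut time.

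Three ideas are borrowed from earlier work. Completing an arc to a full turn is a classical device (see~\cite[Lemma~6]{DM}). Distributing length among the planes appears in~\cite{Stoll,Bre}. Formula~\eqref{eq:dist2} below is modelled on the sub--Riemannian formula of~\cite{Li}.

We state the problem in Sec.~\ref{sec:assumption} and prepare the planar tools in Sec.~\ref{sec:ct}. Sec.~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. We apply it to the examples of~\cite{Lok} in Sec.~\ref{sec:lp} and~\ref{sec:prod}, and extend it to matrix norms in Sec.~\ref{sec:matrix}.

\section{The problem and the main assumption}
\label{sec:assumption}

We write points of $\Hb{2n+1}$ as $(w,z)$, where $w=(w_1,\dots,w_n)$, $w_i=(x_i,y_i)\in\R^2$ and $z\in\R$. For $a,b\in\R^2$, put $a\wedge b=a_1b_2-a_2b_1$. A compact convex set $U\subset\R^{2n}$ with $0$ in its interior defines the problem
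\begin{equation}\label{eq:problem}
T\to\min;\qquad \dot w\in U,\qquad 2\dot z=\sum_i w_i\wedge\dot w_i;\qquad w(0)=0,\quad z(0)=0,
\end{equation}
with a prescribed endpoint at time $T$. The minimum is attained by Filippov's theorem and is denoted by $d(w,z)$. Optimal trajectories are called \emph{shortest}. The \emph{cut time} $\tcut$ of a trajectory is the supremum of those $T\ge0$ for which it is shortest on $[0,T]$.

Let $\mu_\Omega$ denote the Minkowski functional of a set $\Omega$. Until Sec.~\ref{sec:matrix}, we work under the hypothesis of~\cite{Lok}.

\begin{massumption}
We have $\mu_U(w)=\mu(\mu_{\Omega_1}(w_1),\dots,\mu_{\Omega_n}(w_n))$. Here each $\Omega_i\subset\R^2$ is compact and convex with $0$ in its interior. The function $\mu:\R^n_+\to\R_+$ is continuous, convex, positively homogeneous, nondecreasing in each variable, and vanishes only at $0$.
\end{massumption}

Put $\Xi=\{\lambda\in\R^n_+:\mu(\lambda)\le1\}$, and let $s_\Xi$ be its support function. Thus $\partial s_\Xi(A)$ is the set of maximizers of $\langle A,\cdot\rangle$ on $\Xi$. The next term comes from the theory of Banach lattices.

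\begin{definition}
The function $\mu$ is 2--convex if the set $\Xi^2=\{(\lambda_1^2,\dots,\lambda_n^2):\lambda\in\Xi\}$ is convex.
\end{definition}

For example, $L_p$ norms with $2\le p\le\infty$ are 2--convex, and so are maxima of weighted norms of this kind.

For a trajectory on $[0,T]$, we denote the speed, length, area and chord length of its $i$-th projection by
\[
\lambda_i(t)=\mu_{\Omega_i}(\dot w_i),\qquad \ell_i=\int_0^T\lambda_i\,dt,\qquad z_i=\frac12\int_0^Tw_i\wedge\dot w_i\,dt,\qquad r_i=\mu_{\Omega_i}(w_i(T)).
\]
Then $r_i\le\ell_i$, $z(T)=\sum_iz_i$, and the mean speed $\bar\lambda=\ell/T$ belongs to $\Xi$. Conversely, any $n$ planar curves starting at $0$ with $\ell\in T\Xi$ form a trajectory on $[0,T]$ when they are run at constant speeds.

We call a trajectory \emph{flat} if $\mu_U(w(T))=T$. Flat trajectories are shortest, and their initial pieces are flat. Let $\tflat$ be the supremum of those $T\ge0$ for which a given trajectory is flat on $[0,T]$.

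The \emph{reversal} $w(t)\mapsto w(T)-w(T-t)$ takes trajectories to trajectories, even if $U\ne-U$. It preserves $w(T)$ and $\ell$ and changes the sign of each $z_i$. In particular, $d(w,z)=d(w,-z)$.

\section{Convex trigonometry and the convex cotangent}
\label{sec:ct}

Let $\Omega\subset\R^2$ be compact and convex with $0$ in its interior, and let $\Omega^\circ$ be its polar set. By definition~\cite{CT}, the point $(\cos_{\Omega^\circ}\theta,\sin_{\Omega^\circ}\theta)$ runs counterclockwise along $\partial\Omega^\circ$ from the positive first semiaxis, and $\theta$ is twice the area swept. The period is
\[
\Pi=2\,\mathrm{area}(\Omega^\circ).
\]
We use the rotated curve $I(\theta)=(\sin_{\Omega^\circ}\theta,-\cos_{\Omega^\circ}\theta)$. It is Lipschitz, and by~\cite[Theorems 1 and 2]{CT} and polarity,
\begin{equation}\label{eq:I}
I'\in\partial\Omega\quad\text{and}\quad I\wedge I'=1\quad\text{a.e.};\qquad \mu_\Omega(v)=\max_\theta I(\theta)\wedge v.
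\end{equation}
Objects attached to $\Omega_i$ carry the index $i$. In this notation, the main result of~\cite{Lok} reads as follows. The constant $\gamma$ is the PMP multiplier conjugate to $z$.

\begin{theorem}[{\cite[Theorem 4]{Lok}}]\label{thm:lok}
Under the main assumption, the nonconstant extremals of~\eqref{eq:problem} are the flat trajectories\footnote{This is the case $\gamma=0$. Here PMP says that $\dot w$ stays in one exposed face of $U$, which is equivalent to flatness.} and the trajectories
\begin{equation}\label{eq:E}
w_i(t)=\gamma A_i\bigl(I_i(\theta_i(t))-I_i(\theta_{i0})\bigr),\qquad \theta_i(t)=\theta_{i0}+\frac{\gamma}{A_i}\int_0^t\lambda_i(s)\,ds.
\end{equation}
Here $\gamma=\pm1$, $A\in\R^n_+\setminus\{0\}$, and $\lambda(t)\in\partial s_\Xi(A)$ is measurable. If $A_i=0$, it is required that $\lambda_i\equiv0$ and $w_i\equiv0$.
\end{theorem}

The rest of this section concerns one plane. Curves are Lipschitz, start at $0$, and are considered up to nondecreasing reparametrization. An \emph{arc} of radius $R\ge0$ and angle $\varphi>0$ is a curve $R(I(\theta+s)-I(\theta))$, $0\le s\le\varphi$. An arc of angle $\Pi$ is a \emph{full turn}. By~\eqref{eq:I}, an arc has
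\begin{equation}\label{eq:arc}
\ell=R\varphi,\qquad 2z=R^2\bigl(\varphi-I(\theta)\wedge I(\theta+\varphi)\bigr),
\end{equation}
and $z$ is nonnegative and nondecreasing in $\varphi$.

Busemann's inequality~\cite{Bus,Ber} states that a closed curve satisfies $2z\le\ell^2/\Pi$, with equality exactly for full turns.\footnote{In this generality it also follows from Theorem~\ref{thm:lok} for $n=1$. A shortest closed curve of area $z>0$ is not flat, so it is a turn repeated $k$ times. Then $\ell^2=2k\Pi z$, and minimality gives $k=1$.} We need the following consequence.

\begin{proposition}\label{prop:close}
Let an arc of radius $R\ge0$ and angle $\varphi\le\Pi$ have length $\ell$ and area $z$. Let another curve with the same endpoint have length $\ell'$ and area $z'$. Then
\begin{equation}\label{eq:close}
2(z'-z)\le 2R(\ell'-\ell)+\frac{(\ell'-\ell)^2}{\Pi}\le\frac{\ell'^2-\ell^2}{\varphi}.
\end{equation}
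If both inequalities are equalities, the second curve is an arc of angle $\varphi$. If in addition $\varphi<\Pi$, its radius is $R$.
\end{proposition}

\begin{proof}
Append to the second curve the piece that completes the given arc to a full turn. Busemann's inequality gives $2z'-2z+R^2\Pi\le(\ell'-\ell+R\Pi)^2/\Pi$, which is the first inequality. The right--hand side of~\eqref{eq:close} equals $2R(\ell'-\ell)+(\ell'-\ell)^2/\varphi$, which gives the second.

In the case of equality, the closed curve is a full turn. If $\varphi<\Pi$, then also $\ell'=\ell$. So this turn has radius $R$, and the second curve is its initial piece of length $R\varphi$.
\end{proof}

Let $0<\varphi<\Pi$. The chord $I(\theta+\varphi)-I(\theta)$ never vanishes, so its winding number over a period of $\theta$ does not depend on $\varphi$. This number is $1$, since for small $\varphi$ the chord is nowhere parallel to $I(\theta)$. Hence every $w\in\R^2$ can be written as
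\begin{equation}\label{eq:chord}
w=R\bigl(I(\theta+\varphi)-I(\theta)\bigr),\qquad R\ge0.
\end{equation}

\begin{definition}
For $w\in\R^2$ and $0<\varphi<\Pi$, take $R$ and $\theta$ from~\eqref{eq:chord}. The convex cotangent is
\[
K(w,\varphi)=R^2\bigl(\cos_{\Omega^\circ}\theta\,\sin_{\Omega^\circ}(\theta+\varphi)-\sin_{\Omega^\circ}\theta\,\cos_{\Omega^\circ}(\theta+\varphi)\bigr)=R^2\,I(\theta)\wedge I(\theta+\varphi).
\]
For $u\in\R$, we also put
\[
F(w,u)=\inf_{0<\varphi<\Pi}\Bigl(\frac u\varphi-K(w,\varphi)\Bigr).
\]
\end{definition}

For the unit disc, $K(w,\varphi)=\frac12|w|^2\cot\frac\varphi2$. In general, \eqref{eq:arc} and Proposition~\ref{prop:close} give
\begin{equation}\label{eq:Kmin}
K(w,\varphi)=\min\Bigl\{\frac{\ell^2}\varphi-2z:\ \text{curves from $0$ to $w$}\Bigr\}.
\end{equation}
So $K$ is well defined and concave in $1/\varphi$. The equality case shows that the radius $R=R(w,\varphi)$ in~\eqref{eq:chord} is unique. Being locally bounded with closed graph, it is continuous in $\varphi$.

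\begin{proposition}\label{prop:F}
Let $r=\mu_\Omega(w)$.
\begin{enumerate}
\item We have $F(w,u)=-\infty$ for $u<r^2$. For $u\ge r^2$, the function $F(w,\cdot)$ is finite, concave, continuous and strictly increasing, and the values of $2z$ on curves from $0$ to $w$ with $\ell^2\le u$ fill the segment $[-F(w,u),F(w,u)]$.
\item Suppose that a curve from $0$ to $w$ has $2z=F(w,\ell^2)$, and that $\beta$ is a supergradient of $F(w,\cdot)$ at $\ell^2$. Then $\beta\ge1/\Pi$, and the curve is an arc of angle $1/\beta$.
\item An arc of positive radius and angle $\varphi$ ending at $w$ has $2z=F(w,\ell^2)$ if and only if $\varphi\le\Pi$. In this case $1/\varphi$ is a supergradient at $\ell^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $u\ge r^2$, let $G(u)$ be the largest value of $2z$ on curves from $0$ to $w$ with $\ell^2\le u$. By the Arzel\`a--Ascoli theorem, it is attained and is upper semicontinuous in $u$. By~\eqref{eq:Kmin}, $G\le F$. If $w=0$, then $K=0$, so $F=G=u/\Pi$ for $u\ge0$ and $F=-\infty$ for $u<0$.

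Let $w\ne0$ and $L(\varphi)=\varphi R(w,\varphi)$. Then $L\to\infty$ as $\varphi\to\Pi$. As $\varphi\to0$, we have $I(\theta)\wedge I(\theta+\varphi)=\varphi+O(\varphi^2)$ uniformly in $\theta$, and hence
\[
L\ge r\ge I(\theta)\wedge w=L\,(1+O(\varphi)).
\]
Thus $L\to r$ and $\varphi K\to r^2$, so $F=-\infty$ for $u<r^2$. Each $u>r^2$ equals $L(\varphi)^2$ for some $\varphi$, and the corresponding arc shows that $F(w,u)\le G(u)$. This inequality extends to $u=r^2$ by monotonicity of $F$ and semicontinuity of $G$. So $F=G$.

As an infimum of affine functions with slopes at least $1/\Pi$, the function $F$ is concave, upper semicontinuous and strictly increasing. Therefore it is continuous on $[r^2,\infty)$. The curves on $[0,1]$ from $0$ to $w$ with speed at most $\sqrt u$ form a convex set that is invariant under reversal. So their areas fill a symmetric segment. This proves item~1.

Proposition~\ref{prop:close} now gives item~3 for $\varphi\le\Pi$. In particular, if $w\ne0$, then $F$ has supergradients greater than $1/\Pi$ at arbitrarily large $u$. By concavity, all its supergradients exceed $1/\Pi$. If $w=0$, they are at least $1/\Pi$. The curve in item~2 minimizes $\beta\ell^2-2z$ among curves from $0$ to $w$. So item~2 follows from the equality case of Proposition~\ref{prop:close} if $\beta>1/\Pi$, and from that of Busemann's inequality if $\beta=1/\Pi$.

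Finally, an arc with $R>0$ and $\varphi>\Pi$ has $\ell>r$, so $F$ has a supergradient at $\ell^2$. If $2z=F(w,\ell^2)$, then by item~2 it is also an arc of angle at most $\Pi$. This is impossible, since it returns to $0$ before its end.
\end{proof}

\section{Explicit formulae for shortest paths and distances}
\label{sec:main}

For $A\in\R^n_+\setminus\{0\}$ and $\lambda\in\partial s_\Xi(A)$, put
\begin{equation}\label{eq:tau}
\tturn(A,\lambda)=\min_{i:\,\lambda_i>0}\frac{\Pi_iA_i}{\lambda_i},\qquad
\tau(A,\lambda)=\min\Biggl\{\tturn(A,\lambda),\ \inf_{\nu\in\Xi\setminus\{\lambda\}}\frac{2\langle A,\lambda-\nu\rangle}{\sum_i(\lambda_i-\nu_i)^2/\Pi_i}\Biggr\}.
\end{equation}
For constant $\lambda$, the number $\tturn$ is the first time at which a projection of~\eqref{eq:E} completes a turn. The infimum measures how fast $\Xi$ bends away from its supporting hyperplane at $\lambda$. Below, $\varphi$ ranges over $\prod_i(0,\Pi_i)$ in all suprema.

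\begin{theorem}\label{thm:main}
Let $U$ satisfy the main assumption. The shortest paths of~\eqref{eq:problem} are the flat trajectories together with the non--flat extremals described in item~2.
\begin{enumerate}
\item For every $(w,z)\in\Hb{2n+1}$,
\begin{equation}\label{eq:dist}
d(w,z)^2=\min_{\nu\in\Xi\setminus\{0\}}\ \sup_\varphi\ \frac{2|z|+\sum_iK_i(w_i,\varphi_i)}{\sum_i\nu_i^2/\varphi_i}.
\end{equation}
\item A non--flat extremal~\eqref{eq:E} on $[0,T]$ is shortest if and only if $T\le\tturn(A,\bar\lambda)$ and $\bar\lambda$ maximizes
\[
\nu\mapsto\sum_iF_i\bigl(w_i(T),T^2\nu_i^2\bigr)
\]
on $\Xi$. Both conditions hold if $T\le\tau(A,\bar\lambda)$.
\item Let $\mu$ be 2--convex. Then a non--flat trajectory on $[0,T]$ is shortest if and only if it can be written in the form~\eqref{eq:E} with constant $\lambda$ and $T\le\tau(A,\lambda)$. Moreover,
\begin{equation}\label{eq:dist2}
d(w,z)^2=\sup_\varphi\ \frac{2|z|+\sum_iK_i(w_i,\varphi_i)}{\max_{\nu\in\Xi}\sum_i\nu_i^2/\varphi_i}.
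\end{equation}
\end{enumerate}
\end{theorem}

Before proving the theorem, we derive cut times from it and examine its sharpness.

Suppose that $\mu$ is 2--convex. Then the squared speeds in~\eqref{eq:E} maximize $\sum_iA_i\sqrt{u_i}$ on the convex set $\Xi^2$. The square root is strictly concave and has infinite slope at $0$. Hence $\lambda$ is constant, is determined by $A$, and satisfies $\lambda_i>0$ exactly when $A_i>0$.

\begin{corollary}\label{cor:cut}
Every extremal~\eqref{eq:E} with constant $\lambda$ satisfies
\[
\max\{\tflat,\tau\}\le\tcut\le\max\{\tflat,\tturn\}.
\]
If all $\partial\Omega_i$ are $C^1$, then $\tflat=0$. For 2--convex $\mu$, the following hold.
\begin{enumerate}
\item If all $A_i>0$, then $\tau=\tturn$ and $\tcut=\max\{\tflat,\ \min_i\Pi_iA_i/\lambda_i\}$.
\item If all $\partial\Omega_i$ are $C^1$, then $\tcut=\tau(A,\lambda)$ for every $A$.
\end{enumerate}
\end{corollary}

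\begin{proof}
The two bounds follow from item~2 of the theorem.

Let all $\partial\Omega_i$ be $C^1$. Then for $v\ne0$ the maximum in~\eqref{eq:I} is attained at a single point of the curve $I_i$. If $\lambda_i>0$, then for a.e.\ $t$ this point for $v=\dot w_i(t)$ is $I_i(\theta_i(t))$. So $I_i(\theta_i(t))$, and hence $\gamma A_i$, is determined by the trajectory. The equality $r_i=\ell_i>0$ would make the point for $v=w_i(T)$ serve for almost all $\dot w_i(t)$, whereas $I_i(\theta_i(t))$ is not constant. Thus $r_i<\ell_i$ whenever $\ell_i>0$, which gives $\mu(r)<T$ and $\tflat=0$. For 2--convex $\mu$, the trajectory determines all of $(A,\lambda)$, so item~3 of the theorem gives $\tcut=\tau$.

Now let $\mu$ be 2--convex and all $A_i>0$. The gradient of $\sum_iA_i\sqrt{u_i}$ at its maximum point is an outer normal to $\Xi^2$, that is,
\begin{equation}\label{eq:normal}
\sum_i\frac{A_i}{\lambda_i}(\nu_i^2-\lambda_i^2)\le0\qquad\text{for all }\nu\in\Xi.
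\end{equation}
Equivalently, $2\langle A,\lambda-\nu\rangle\ge\sum_i\frac{A_i}{\lambda_i}(\lambda_i-\nu_i)^2$. Since $A_i/\lambda_i\ge\tturn/\Pi_i$, we obtain $\tau=\tturn$.
\end{proof}

For unit discs and $\mu^2=\sum_i\lambda_i^2/a_i^2$, we recover the known sub--Riemannian cut time $2\pi s_\Xi(A)/\max_ia_i^2$ (see~\cite{ABB}).

The next statement shows that 2--convexity cannot be weakened, and that the bound $\tau$ is the best possible for every $\mu$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item If~\eqref{eq:dist2} holds at all points, then $\mu$ is 2--convex.
\item If $\mu$ is not 2--convex, then for some discs $\Omega_i$ there is an extremal~\eqref{eq:E} with constant speeds $\lambda_i>0$ and $\tcut<\tturn$.
\item Fix $\mu$, the periods $\Pi_i$, and vectors $A$ and $\lambda\in\partial s_\Xi(A)$ with positive entries. Then $\tau(A,\lambda)$ is the infimum of $\tcut$ over all sets $\Omega_i$ with these periods and all phases $\theta_{i0}$.
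\end{enumerate}
\end{proposition}

\begin{proof}
1. Put $r_i=\mu_{\Omega_i}(w_i)$. A straight segment in~\eqref{eq:Kmin} gives $K_i\le r_i^2/\varphi_i$. Hence
\[
\mu(r)^2=d(w,0)^2\le\sup_\varphi\frac{\sum_ir_i^2/\varphi_i}{\max_{\nu\in\Xi}\sum_i\nu_i^2/\varphi_i}\le\mu(r)^2.
\]
So $\mu(r)^2$ is a convex function of $(r_1^2,\dots,r_n^2)$.

2. Suppose that there is no such extremal. Take $B\in\R^n_+$ and $\varepsilon>0$, and let $\lambda$ maximize $\langle B,\nu\rangle+\varepsilon\sum_i\log\nu_i$ on $\Xi$. Then $\lambda\in\partial s_\Xi(A)$ for $A_i=B_i+\varepsilon/\lambda_i$. Choose discs with $\Pi_i=\lambda_i/A_i$. Then $\tturn=1$ and $w(1)=0$, so item~2 of the theorem gives~\eqref{eq:normal}.

That inequality is linear in the $\nu_i^2$. So it holds for every $\nu\in\R^n_+$ whose vector of squares lies in the convex hull of $\Xi^2$. For such $\nu$, the Cauchy--Schwarz inequality yields
\[
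\langle B,\nu\rangle\le\langle A,\nu\rangle\le\langle A,\lambda\rangle\le s_\Xi(B)+n\varepsilon.
\]
Since $B$ and $\varepsilon$ are arbitrary and $\mu$ is monotone, $\nu\in\Xi$. Thus $\Xi^2$ is convex.

3. We know that $\tcut\ge\tau$, and that $\tcut\le\tturn$ for discs. So it suffices, given $T$ with $\tau<T<\tturn$, to find an extremal that is not shortest on $[0,T]$. Choose $\nu\in\Xi$ with positive entries for which the ratio in~\eqref{eq:tau} is less than $T$.

Let $\Omega_i^\circ$ be a triangle of area $\Pi_i/2$, with the origin placed so that one side subtends the generalized angle $(1-\varepsilon)\Pi_i$. Take $\gamma=1$. For small $\varepsilon$, we can choose $\theta_{i0}$ so that the part of the turn remaining at time $T$ is a segment of this side. Its length is $b_i=A_i\Pi_i-T\lambda_i$. If $b_i\le(1-\varepsilon)(T\nu_i+b_i)$, the same segment fits into the corresponding side of the full turn of length $T\nu_i+b_i$. Removing it leaves a curve from $0$ to $w_i(T)$ of length $T\nu_i$, for which the first inequality in~\eqref{eq:close} is an equality.

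By the choice of $\nu$, these curves have total area greater than $z(T)$. So $\lambda$ is not a maximizer in item~2 of the theorem. For small $\varepsilon$, the same construction with $\lambda/2$ in place of $\nu$ shows that $\mu_U(w(T))\le T/2$. Hence the extremal is not flat, and therefore not shortest.
\end{proof}

\begin{remark}
The optimization over $\Xi$ in~\eqref{eq:dist} is hard in general. Indeed, $d(0,z)^2=2|z|/\max_{\nu\in\Xi}\sum_i\nu_i^2/\Pi_i$. Following the standard reduction for norm maximization, take positive integers $k,k_1,\dots,k_n$, and put $\Pi_i=1/k_i$ and $\Xi=\{\nu\in[0,1]^n:\sum_ik_i\nu_i\le k\}$. Then $d(0,k/2)\le1$ if and only if some of the $k_i$ add up to $k$. This is the NP--complete subset sum problem.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A non--flat shortest path has the form~\eqref{eq:E} by PMP and Theorem~\ref{thm:lok}. So it remains to prove the three items. For $T>0$, put
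\[
Z(w,T)=\max_{\nu\in\Xi}\sum_iF_i(w_i,T^2\nu_i^2).
\]
The maximum is attained by upper semicontinuity, and it is finite exactly when $T\ge\mu_U(w)$. The decomposition of trajectories in Sec.~\ref{sec:assumption} and item~1 of Proposition~\ref{prop:F} give
\begin{equation}\label{eq:ball}
d(w,z)\le T\quad\Longleftrightarrow\quad 2|z|\le Z(w,T).
\end{equation}
By the definition of $F_i$, the right--hand condition says that some $\nu\in\Xi$ satisfies $2|z|+\sum_iK_i\le T^2\sum_i\nu_i^2/\varphi_i$ for all $\varphi$. By monotonicity we may take $\nu\ne0$. This proves item~1.

Next, we claim that for $T>\mu_U(w)$,
\begin{equation}\label{eq:sphere}
d(w,z)=T\quad\Longleftrightarrow\quad 2|z|=Z(w,T).
\end{equation}
The function $Z(w,\cdot)$ is strictly increasing where it is finite, because all $F_i$ are. So by~\eqref{eq:ball} it suffices to show that it is left continuous at $T$. Let $\nu$ be a maximizer, let $r_i=\mu_{\Omega_i}(w_i)$, and put $\ell^\varepsilon=(1-\varepsilon)T\nu+\varepsilon r$. Then $\ell_i^\varepsilon\ge r_i$ and $\mu(\ell^\varepsilon)<T$. Also $\sum_iF_i(w_i,(\ell_i^\varepsilon)^2)\to Z(w,T)$ as $\varepsilon\to0$. This proves the claim.

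Consider a non--flat extremal~\eqref{eq:E} with endpoint $(w,z)$. Reversal changes the sign of $\gamma$ and keeps $A$, $\bar\lambda$ and $w$, so we may assume that $\gamma=1$. Then all projections are arcs, $z\ge0$, and
\begin{equation}\label{eq:chain}
2z=\sum_i2z_i\le\sum_iF_i(w_i,\ell_i^2)\le Z(w,T).
\end{equation}
By~\eqref{eq:sphere}, the extremal is shortest exactly when both inequalities are equalities. By item~3 of Proposition~\ref{prop:F}, the first is an equality if and only if $\ell_i\le\Pi_iA_i$ for all $i$, that is, $T\le\tturn(A,\bar\lambda)$. The second is an equality if and only if $\bar\lambda$ is a maximizer.

Let $T\le\tau(A,\bar\lambda)$. Take any curves from $0$ to $w_i$ with lengths $T\nu_i$, $\nu\in\Xi$, and areas $z_i'$. The first inequality in~\eqref{eq:close} gives
\[
\sum_i2(z_i'-z_i)\le2T\langle A,\nu-\bar\lambda\rangle+T^2\sum_i\frac{(\nu_i-\bar\lambda_i)^2}{\Pi_i}\le0.
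\]
(If $\ell_i=0$, we apply it with $R=0$ and use $A_i\nu_i\ge0$.) Hence $2z=Z(w,T)$, and item~2 is proved.

Now let $\mu$ be 2--convex. Sufficiency in item~3 is contained in item~2. For necessity, take a non--flat shortest path with endpoint $(w,z)$. By reversal, assume that $z\ge0$. Then~\eqref{eq:chain} consists of equalities. So $2z_i=F_i(w_i,\ell_i^2)$ for each $i$, and the point $(\ell_i^2)_i$ maximizes the concave function $\sum_iF_i(w_i,u_i)$ on the convex set $T^2\Xi^2$.

Since $\mu(r)<T$, the interior of this set meets the interior of the domain of the function. By~\cite[Theorem~27.4]{Rock}, the function has a supergradient $\beta$ at the maximum point that is an outer normal to $T^2\Xi^2$. By item~2 of Proposition~\ref{prop:F}, the $i$-th projection is an arc of angle $\varphi_i=1/\beta_i\le\Pi_i$. Let $A_i=\ell_i/\varphi_i$ be its radius. Normality means that $\sum_i(\nu_i^2-\bar\lambda_i^2)/\varphi_i\le0$ on $\Xi$, or equivalently
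\[
2\langle A,\nu-\bar\lambda\rangle+T\sum_i\frac{(\nu_i-\bar\lambda_i)^2}{\varphi_i}\le0\qquad\text{for all }\nu\in\Xi.
\]
Together with $\varphi_i\le\Pi_i$, this shows that $\bar\lambda\in\partial s_\Xi(A)$ and $T\le\tau(A,\bar\lambda)$. Substituting $\nu=\lambda(t)$ and integrating over $[0,T]$, we get $\lambda(t)=\bar\lambda$ a.e. So the path has the required form.

It remains to prove~\eqref{eq:dist2}. The expression $\sum_i(T^2u_i\beta_i-K_i(w_i,1/\beta_i))$ is affine in $u$ on the compact convex set $\Xi^2$. By~\eqref{eq:Kmin}, it is convex and continuous in $\beta\in\prod_i(1/\Pi_i,\infty)$. Sion's minimax theorem~\cite{Sion} allows us to exchange $\max_u$ and $\inf_\beta$, so
\[
Z(w,T)=\inf_\varphi\Bigl(T^2\max_{\nu\in\Xi}\sum_i\frac{\nu_i^2}{\varphi_i}-\sum_iK_i(w_i,\varphi_i)\Bigr).
\]
Now~\eqref{eq:dist2} follows from~\eqref{eq:ball}.
\end{proof}

\section{Case of $L_p$ norms with $1<p<\infty$}
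\label{sec:lp}

Let $U=\{\sum_i(|\dot x_i|^p+|\dot y_i|^p)\le1\}$ and $1/p+1/q=1$. All curves $I_i$ coincide with the unit circle of the $L_q$ norm, and $\Pi=8\,\Gamma(1+1/q)^2/\Gamma(1+2/q)$. The corresponding trigonometric functions are computed in~\cite[Sec.~4]{Lok}. Flat trajectories are straight segments with $z\equiv0$.

For an extremal~\eqref{eq:E}, put $\alpha=(\sum_iA_i^q)^{1/q}$. Then $\lambda_i=(A_i/\alpha)^{q-1}$. At time $T$, the lengths and angles of the nonconstant projections are
\begin{equation}\label{eq:kappa}
\ell_i=\kappa A_i^{q-1},\qquad\varphi_i=\kappa A_i^{q-2},\qquad\text{where }\kappa=T\alpha^{1-q}.
\end{equation}
The case $p=2$ is sub--Riemannian. We begin with $p>2$.

\begin{proposition}\label{prop:large}
Let $2<p<\infty$.
\begin{enumerate}
\item Every extremal~\eqref{eq:E} has $\tcut=\Pi\,\alpha^{q-1}\min_iA_i^{2-q}$. In particular, $\tcut=0$ if some $A_i=0$.
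\item The distance is given by
\[
d(w,z)^2=\sup_\varphi\ \Bigl(2|z|+\sum_iK(w_i,\varphi_i)\Bigr)\Bigl(\sum_i\varphi_i^{-p/(p-2)}\Bigr)^{-(p-2)/p}.
\]
\item The shortest path to $(w,z)$ is unique if $z=0$ or if all $w_i\ne0$. Otherwise the shortest paths form a torus whose dimension is the number of indices with $w_i=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
If all $A_i>0$, item~1 is Corollary~\ref{cor:cut}. If $A_j=0$, take $\nu=(1-\varepsilon^p)^{1/p}\lambda+\varepsilon e_j$, where $e_j$ is the $j$-th basis vector. The ratio in~\eqref{eq:tau} is $O(\varepsilon^{p-2})$, so $\tcut=\tau=0$. Item~2 follows from~\eqref{eq:dist2} and H\"older's inequality.

If $z=0$, every shortest path is flat, hence straight. Let $z>0$, and fix a shortest path. By item~1, all $A_i>0$. By~\eqref{eq:normal}, $\lambda$ maximizes $\sum_i\nu_i^2/\varphi_i$ on $\Xi$, and the maximizer is unique by the equality case of H\"older's inequality. For another shortest path, summing~\eqref{eq:close} gives
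\[
0\le\sum_i\frac{\ell_i'^2-\ell_i^2}{\varphi_i}\le0.
\]
Hence $\ell'=\ell$, and the projections of the two paths have the same angles and radii. If $w_i\ne0$, the phase $\theta_{i0}$ is determined, because distinct chords of $I$ with the same direction cut off different angles. If $w_i=0$, then $\varphi_i=\Pi$ and $\theta_{i0}\in\R/\Pi\mathbb Z$ is arbitrary.
\end{proof}

For the rest of the section, $1<p<2$, so $q>2$. For $w\in\R^2\setminus\{0\}$, put $g(w,\varphi)=\varphi R(w,\varphi)^{2-q}$. We show below that $g(w,\cdot)$ has a unique maximum point. Call an arc \emph{long} if it ends at $w\ne0$ and its angle lies between this point and $\Pi$, or if it is a full turn of positive radius.

\begin{proposition}
Let $1<p<2$. The function $g(w,\cdot)$ is strictly log--concave on $(0,\Pi)$ and tends to $0$ at both ends. A shortest path with $z(T)>0$ has at most one long projection.
\end{proposition}

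\begin{proof}
Make a linear change of determinant $1$ so that $w=(1,0)$. Let $c(y)$ be the width of the curve $I$ at height $y\in(y_-,y_+)$. This function is concave and $C^2$, and it tends to $0$ at both ends. By~\eqref{eq:arc}, the arc below height $y$ corresponds to
\[
\frac1R=c(y),\qquad\varphi=2\int_{y_-}^yc(s)\,ds-y\,c(y).
\]
Hence
\[
\frac{d\varphi}{dy}=c-yc'\ge c(0)>0,\qquad\frac{d}{dy}\,\frac{dc}{d\varphi}=\frac{c\,c''}{(c-yc')^2}\le0.
\]
So $c$ is concave in $\varphi$, and $g=\varphi c^{q-2}$ has the stated properties.

Put $f(u)=F(w,u^{2/p})$. Near a long arc with $w\ne0$, the function $g$ strictly decreases. So $c$ decreases, and $\ell=\varphi/c$ strictly increases with $\varphi$. The supergradient $1/\varphi$ of $F$ thus depends continuously on $\ell^2$, so it is the derivative. We get
\[
f'(\ell^p)=\frac2p\,\frac{\ell^{2-p}}\varphi=\frac2p\,g(w,\varphi)^{1-p}.
\]
Thus $f$ is strictly convex near $\ell^p$. The same is true for $w=0$, where $f(u)=u^{2/p}/\Pi$.

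By Theorem~\ref{thm:main}, the numbers $u_i=\ell_i^p$ of a shortest path maximize $\sum_iF(w_i,u_i^{2/p})$ subject to $\sum_iu_i=T^p$. If two projections were long, a small transfer between their $u_i$, in one of the two directions, would increase the sum.
\end{proof}

So the shortest paths to a point $(w,z)$ with $z>0$ are found from $n+1$ equations, each in one unknown. First choose the index of the long projection, or none. Then $\kappa$ determines all $A_i$ and $\ell_i$ by~\eqref{eq:kappa}, which reads $g(w_i,\varphi_i)=\kappa$ when $w_i\ne0$. It remains to solve $\sum_iF(w_i,\ell_i^2)=2z$ for $\kappa$, and to keep the solutions with the least value of $\sum_i\ell_i^p$ among all choices.

We do not have a closed formula for the cut time in this range, but we can find its order for every extremal.

\begin{proposition}\label{prop:small}
For $1<p<2$, there are constants $0<c_p<C_p$, independent of $n$, such that every extremal~\eqref{eq:E} satisfies
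\[
c_p\,\alpha^{q-1}\le\tcut\,|z(\tcut)|^{q/2-1}\le C_p\,\alpha^{q-1}.
\]
\end{proposition}

\begin{proof}
All constants in this proof depend only on $p$. For an arc of radius $1$, let $a(\theta,\varphi)$ be its area and let $e(\theta,\varphi)=\varphi-\mu_\Omega(I(\theta+\varphi)-I(\theta))$ be its excess length. Both are positive, and $e\le2a$ by~\eqref{eq:I} and~\eqref{eq:arc}. We first show that, for some $\delta>0$,
\begin{equation}\label{eq:ea}
e\ge\delta a\qquad\text{for }\varphi\le\Pi.
\end{equation}
By compactness, it suffices to consider small $\varphi$. Split the arc at the point where the tangent is parallel to the chord. For this chord, the maximum in~\eqref{eq:I} is attained at that point. So~\eqref{eq:arc} gives $e=2a'+2a''$, where $a'$ and $a''$ are the areas of the two parts.

After a rotation by a multiple of $90^\circ$, a short arc is the graph of $y=-(1-|x|^q)^{1/q}$ over an interval $x_1\le x\le x_2$ that stays away from $\pm1$. There $y''\asymp|x|^{q-2}$, and so
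\[
a=\frac12\int_{x_1}^{x_2}(x-x_1)(x_2-x)\,y''\,dx\asymp(x_2-x_1)^3\max\{|x_1|,|x_2|\}^{q-2}.
\]
One of the two parts covers at least half of the interval. On this part, the maximum of $|x|$ is at least a third of its maximum on the whole interval. Hence $\max\{a',a''\}\asymp a$, which proves~\eqref{eq:ea}.

The quantity $T\alpha^{1-q}|z(T)|^{q/2-1}$ increases continuously from $0$ to $\infty$ with $T$. It is invariant under reversal and under the dilations $(T,A,w,z)\mapsto(\rho T,\rho A,\rho w,\rho^2z)$. So we fix $T$ and assume that $\gamma=1$ and $\kappa=1$. We must show that the extremal is shortest on $[0,T]$ if $z=z(T)$ is small, and is not shortest if $z$ is large.

Now $A_i=\ell_i^{p-1}$, $\varphi_i=\ell_i^{2-p}$, $z=\sum_iA_i^2a_i$ and $\ell_i-r_i=A_ie_i$. Put $E=\sum_i(\ell_i^p-r_i^p)$. Since $\ell^{p-1}(\ell-r)\le\ell^p-r^p\le p\ell^{p-1}(\ell-r)$, we have
\[
\sum_iA_i^2e_i\le E\le2pz.
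\]

Suppose that the extremal is shortest. Then all $\varphi_i\le\Pi$, so $E\ge\delta z$ and $r_1\le\Pi^{1/(2-p)}$. Replace all projections by straight segments, and add in the first plane a full turn of length $(r_1^p+E)^{1/p}-r_1$. The new lengths lie in $T\Xi$. By~\eqref{eq:sphere}, the new area is at most $z$. Therefore
\[
(\delta z)^{1/p}\le(r_1^p+E)^{1/p}\le\Pi^{1/(2-p)}+\sqrt{2\Pi z}.
\]
Since $1/p>1/2$, this bounds $z$ from above.

Conversely, we have $z\ge\ell_i^{2p-2}\min_\theta a(\theta,\ell_i^{2-p})$, and the right--hand side is positive and increasing for $\ell_i>0$. Put $b=((p-1)\Pi)^{1/(2-p)}$. If $z$ is small enough, then $\ell_i^p+E\le b^p$ for all $i$. In particular, $\varphi_i<\Pi$. Take any curves from $0$ to $w_i(T)$ with lengths $\ell'\in T\Xi$ and areas $z_i'$. Then
\[
\ell_i'^p\le T^p-\sum_{j\ne i}r_j^p=r_i^p+E\le b^p.
\]
On $(0,b]$, the second derivative of $x^p/p$ is at least $1/\Pi$. So~\eqref{eq:close} gives
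\[
z_i'-z_i\le\ell_i^{p-1}(\ell_i'-\ell_i)+\frac{(\ell_i'-\ell_i)^2}{2\Pi}\le\frac{\ell_i'^p-\ell_i^p}{p}.
\]
The sum over $i$ is nonpositive. Hence $2z=Z(w(T),T)$, and the extremal is shortest by~\eqref{eq:sphere}.
\end{proof}

For example, take $A=(1,\dots,1)$, and let all $\theta_{i0}$ equal a fixed $\theta_0$ with $I(\theta_0)$ off the axes. All projections have the same angle $\varphi=\kappa$, and $|z|\asymp n\varphi^3$ for $\varphi\le\Pi$. So optimality is lost at $\varphi\asymp n^{-(2-p)/(4-p)}$. For $p\ge2$, the extremal with these parameters is optimal up to $\varphi=\Pi$.

\section{Direct products and the $L_1$ norm}
\label{sec:prod}

A direct product $U=\Omega_1\times\dots\times\Omega_n$ corresponds to $\mu=\max_i\lambda_i$, which is 2--convex. This includes the $L_\infty$ norm, for which $\Pi_i=4$.

\begin{proposition}
If $U=\Omega_1\times\dots\times\Omega_n$, then every extremal~\eqref{eq:E} has $\tcut=\max\{\tflat,\min_i\Pi_iA_i\}$, and
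\[
d(w,z)^2=\sup_\varphi\frac{2|z|+\sum_iK_i(w_i,\varphi_i)}{\sum_i1/\varphi_i}.
\]
\end{proposition}

\begin{proof}
Here $\Xi=[0,1]^n$, so the distance formula is~\eqref{eq:dist2}. If all $A_i>0$, then all $\lambda_i=1$ and Corollary~\ref{cor:cut} applies. If $A_j=0$, then $\lambda_j=0$ can be increased without leaving $\Xi$. So $\lambda$ is never a maximizer in item~2 of Theorem~\ref{thm:main}, and only flat pieces are shortest.
\end{proof}

To complete the range of $p$, we recover from~\eqref{eq:ball} the ball of the $L_1$ norm, which is essentially known (see~\cite[Sec.~9.2]{Bre}). Here $I$ is a square and $\Pi=8$. Let $M_i\ge m_i$ be the numbers $|x_i|$ and $|y_i|$. Item~3 of Proposition~\ref{prop:F}, applied to arcs along three or four sides of a square, gives
\[
F\bigl(w_i,(M_i+m_i+s)^2\bigr)=M_im_i+h_i(s),\qquad h_i(s)=M_is+\tfrac18\max\{0,\,s-2M_i+2m_i\}^2,
\]
for $s\ge0$. The functions $h_i$ are convex and increasing, so it is best to give all excess length to one plane. Thus $d(w,z)\le T$ if and only if
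\[
s=T-\sum_i(M_i+m_i)\ge0\qquad\text{and}\qquad2|z|\le\sum_iM_im_i+\max_ih_i(s).
\]

\section{Arbitrary unitarily invariant case}
\label{sec:matrix}

Let $n\le m$. We identify the horizontal space of $\Hb{2nm+1}$ with the complex $n\times m$ matrices $W$, so that $2\dot z=\mathrm{Im}\tr(W^*\dot W)$. Let $U$ be the unit ball of a norm that is invariant under $W\mapsto PWQ$ for all unitary $P$ and $Q$. By von Neumann's theorem (see~\cite[Ch.~IV]{Bhatia}), the norm equals $\mu(\sigma(W))$. Here $\sigma(W)\in\R^n_+$ is the vector of singular values, and $\mu$ is a monotone norm invariant under permutations.

In general, such a set $U$ does not satisfy the main assumption. If it did, all $\Omega_i$ would be discs, and the norm would depend only on the moduli of the entries. But for the Schatten norm $(\sum_i\sigma_i^p)^{1/p}$, the matrices $\left(\begin{smallmatrix}1&1\\1&\pm1\end{smallmatrix}\right)$ have norms $2$ and $2^{1/2+1/p}$.

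Let $d_\mu$ be the distance on $\Hb{2n+1}$ defined by $\mu$ and unit discs. We regard each $w_i$ as a complex number, and $\diag w$ denotes the diagonal $n\times m$ matrix with these entries.

\begin{theorem}\label{thm:matrix}
For every unitarily invariant norm, $d(W,z)=d_\mu(\sigma(W),z)$. For unitary $P$ and $Q$, the curve $(P\diag w(t)\,Q,\ z(t))$ is shortest if and only if $(w(t),z(t))$ is shortest for $d_\mu$. If the norm is strictly convex, then every extremal has this form, with $(w(t),z(t))$ an extremal on $\Hb{2n+1}$.
\end{theorem}

\begin{proof}
First, let the norm be strictly convex. For any $U$, PMP provides a matrix $H(t)$ and a constant $\gamma\in\{0,\pm1\}$, not both zero, such that $\dot H=\mathbf i\gamma V$, and $V=\dot W$ maximizes $\mathrm{Re}\tr(H^*V)$ on $U$ (see~\cite[Sec.~3]{Lok}). Varying $V$ as $e^{sX}V$ with skew--Hermitian $X$, we see that $VH^*$ is Hermitian. Hence
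\[
\frac d{dt}(HH^*)=\mathbf i\gamma(VH^*-HV^*)=0.
\]
Therefore $H(t)=H(0)S(t)$ for some unitary $S(t)$. If $H(0)=0$, then $V=0$ and the extremal is constant. Otherwise, after a unitary change of $W$, we have $H(0)=\diag A$ with $A\in\R^n_+\setminus\{0\}$.

Choose $\lambda\in\partial s_\Xi(A)$ with $\lambda_i=0$ whenever $A_i=0$. By von Neumann's inequality $\mathrm{Re}\tr(H^*V)\le\langle\sigma(H),\sigma(V)\rangle$, the matrix $\diag\lambda$ is a maximizer for $H(0)$. By invariance and strict convexity, $(\diag\lambda)S(t)$ is the only maximizer for $H(t)$. So $V=\Lambda H$, where $\Lambda$ is the diagonal $n\times n$ matrix with entries $\lambda_i/A_i$ (and $0$ if $A_i=0$). Thus
\[
H(t)=e^{\mathbf i\gamma t\Lambda}\diag A,\qquad V(t)=e^{\mathbf i\gamma t\Lambda}\diag\lambda.
\]
This is a straight line if $\gamma=0$, and a diagonal extremal of the form~\eqref{eq:E} otherwise. The last assertion is proved.

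The maps $w\mapsto P\diag w\,Q$ preserve speeds and areas. So the singular value decomposition gives $d(W,z)\le d_\mu(\sigma(W),z)$. Conversely, a shortest path to $(W,z)$ is the image of a trajectory ending at some $(w,z)$, where the numbers $|w_i|$ are a permutation of $\sigma(W)$. Since $d_\mu$ is invariant under permutations and rotations of the planes, the reverse inequality follows.

For an arbitrary norm, add $\varepsilon$ times the Frobenius norm. The new norm is strictly convex and unitarily invariant, and both distances change by a factor $1+O(\varepsilon)$. Letting $\varepsilon\to0$, we obtain the equality of distances. The assertion about shortest paths follows from it.
\end{proof}

So Theorem~\ref{thm:main} gives the distance for all these norms. For example, for the operator norm,
\[
d(W,z)^2=\sup_{\varphi\in(0,2\pi)^n}\frac{2|z|+\frac12\sum_i\sigma_i(W)^2\cot(\varphi_i/2)}{\sum_i1/\varphi_i}.
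\]
For the Schatten norm with $2<p<\infty$, let $A=\sigma(H(0))$ and $\alpha=(\sum_iA_i^q)^{1/q}$. The proof of item~1 of Proposition~\ref{prop:large} applies with discs in place of $L_p$ balls. It shows that a nonconstant extremal with $\gamma=\pm1$ has
\[
\tcut=2\pi\,\alpha^{q-1}\min_iA_i^{2-q}.
\]

\begin{thebibliography}{99}
\bibitem{Bus} H. Busemann, The isoperimetric problem in the Minkowski plane, Amer. J. Math. 69 (1947).
\bibitem{Ber} V. N. Berestovskii, Geodesics of nonholonomic left-invariant intrinsic metrics on the Heisenberg group and isoperimetric curves on the Minkowski plane, Siberian Math. J. 35 (1994).
\bibitem{DM} M. Duchin, C. Mooney, Fine asymptotic geometry in the Heisenberg group, arXiv:1106.5276.
\bibitem{BT} S. Borza, K. Tashiro, Measure contraction property, curvature exponent and geodesic dimension of sub-Finsler $\ell^p$-Heisenberg groups, arXiv:2305.16722.
\bibitem{CT} L. V. Lokutsievskiy, Convex trigonometry with applications to sub-Finsler geometry, Sb. Math. 210 (2019); arXiv:1807.08155.
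\bibitem{BGG} R. Beals, B. Gaveau, P. Greiner, Hamilton--Jacobi theory and the heat kernel on Heisenberg groups, J. Math. Pures Appl. 79 (2000).
\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, On the Hausdorff volume in sub-Riemannian geometry, Calc. Var. Partial Differential Equations 43 (2012).
\bibitem{Li} H.-Q. Li, The Carnot--Carath\'eodory distance on 2-step groups, arXiv:2112.07822.
\bibitem{BC} Z. M. Balogh, A. Calogero, Infinite geodesics of sub-Finsler distances in Heisenberg groups, arXiv:1807.10369.
\bibitem{Lok} L. V. Lokutsievskiy, Explicit formulae for geodesics in left-invariant sub-Finsler problems on Heisenberg groups via convex trigonometry, arXiv:2005.08941.
\bibitem{LLP} E. A. Ladeishchikov, L. V. Lokutsievskiy, N. V. Prilepin, Explicit formulas for extremals in sub-Lorentzian and Finsler problems on 2- and 3-dimensional Lie groups, arXiv:2507.00250.
\bibitem{Stoll} M. Stoll, Rational and transcendental growth series for the higher Heisenberg groups, Invent. Math. 126 (1996).
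\bibitem{Bre} E. Breuillard, Geometry of locally compact groups of polynomial growth and shape of large balls, arXiv:0704.0095.
\bibitem{HKO} P. Haim-Kislev, Y. Ostrover, Remarks on symplectic capacities of $p$-products, arXiv:2111.09177.
\bibitem{FPR} R. Fukuoka, J. B. Prudencio, H. M. Rodrigues, Smooth extremals on $C^0$-Finsler manifolds which are not locally minimizing, arXiv:2611.35221.
\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{Sion} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).
\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, 1997.
\end{thebibliography}

\end{document}
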